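\documentclass[11pt]{amsart}
\usepackage[top=26mm, bottom=26mm, left=30mm, right=30mm]{geometry}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{remark}{section}
\newtheorem{definition}{Definition}
\numberwithin{definition}{section}

\newcommand{\tr}{^{\rm t}}
\newcommand{\cm}{^{\rm c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\mtwo}[4]{\begin{bmatrix} #1 & #2 \\ #3 & #4 \end{bmatrix}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\textbf{\large Products and sums of hierarchically semi-separable\\ matrices of rank one}

\vspace{4mm}

\begin{minipage}{122mm}
\textbf{Abstract:} A sum or a product of $k$ hierarchically semi-separable (HSS)
matrices of rank one has HSS rank at most $k$. This paper asks whether all HSS
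matrices arise in this way, with a number of terms that depends only on the rank.
For products they do: every $N\times N$ matrix of HSS rank $k$ is a product of $O(k)$
matrices of HSS rank one, whatever the depth of the tree, and an orthogonal matrix is
a product of at most $46k$ orthogonal ones. For sums they do not: an explicit matrix of
HSS rank two requires $(1+o(1))\log_2N/\log_2\log_2N$ summands, and this many suffice.
The same matrix is a limit of sums of two terms, but approximating it entrywise by any
fixed number of terms forces their entries to grow like a power of $N$.
\end{minipage}
\end{center}

\section{Introduction}

Many dense matrices of scientific computing can be stored and manipulated in linear
time because they are ``Hierarchically Semi-Separable'' (HSS). This means that each
index set in a binary tree interacts with its complement through blocks of rank at most
some small number $k$. Much is known about how to construct the HSS representation of
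such a matrix \cite{M08,LM,ACK}, and about how to solve linear systems with it
\cite{CGP,CDGLP,HY}. Here we consider how matrices of HSS rank $k$ are related to those
of HSS rank one.

The question is suggested by Algorithm 2 of Martinsson \cite{M08}. An HSS representation
contains two kinds of small matrices: those that couple sibling nodes, and the transfer
matrices that express the basis of a node through the bases of its children. That
algorithm makes all the coupling matrices diagonal, so that the result resembles a singular
value decomposition. If the transfer matrices were diagonal as well, the representation
would separate into $k$ scalar ones, and the matrix would be a sum of $k$ matrices of HSS
rank one. (Diagonal translation operators are available for particular kernels in the
Fast Multipole Method \cite{GR}.) Can this always be arranged, perhaps with $k$ replaced
by some function of $k$? Since HSS rank is subadditive under multiplication as well as
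addition, the same can be asked about products. To our knowledge, neither question has
been considered before.

The closest earlier results concern matrices whose structure follows a path rather than
a tree, known as quasiseparable or sequentially semi-separable matrices; see \cite{GCD}
for a treatment of both classes. On a path, a matrix of order $k$ is a sum of $k$
matrices of order one, because a sequence of linear maps splits into intervals \cite{Gab}.
Factorizations into sections of degree one are classical in systems theory
\cite{DV,BGKR}. Strang \cite{Str} showed that a banded matrix with a banded inverse is
a product of simple tridiagonal factors whose number does not depend on $N$, and
factorization lengths for other matrix structures are studied in \cite{JK}. For HSS
matrices, the existing methods give bounds proportional to the depth of the tree.
Splitting the levels one at a time gives $k\log_2N$ summands, and splitting the factors
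of a ULV or skeletonization factorization \cite{CGP,HY} gives $O(k\log N)$ factors.

This paper shows that the depth can be removed for products, but not for sums. Let
$\pi(A)$ and $s(A)$ be the smallest numbers of $N\times N$ matrices of HSS rank at most
one whose product, respectively sum, is $A$. We prove that every matrix of HSS rank
$k\geq1$ satisfies
\begin{equation}
\label{eq:main1}
k\leq\pi(A)\leq C\,k,
\end{equation}
where $C$ is an absolute constant (Theorem \ref{thm:prod}). On the other hand, there is
a matrix $H$ with entries $0,\pm1$ and HSS rank two such that
\begin{equation}
\label{eq:main2}
s(H)=(1+o(1))\,\frac{\log_2N}{\log_2\log_2N}
\end{equation}
(Theorem \ref{thm:sum}). The obstruction lies in the transfer matrices. For each fixed
$k\geq2$, the number of basis vectors per node needed to make them diagonal is of order
$\log N/\log\log N$ in the worst case. Approximate decompositions of $H$ can be shorter,
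but only through heavy cancellation (Theorem \ref{thm:approx}).

The proofs borrow several known devices. These are ULV elimination \cite{CGP}, the
embedding of an HSS matrix in a sparse one \cite{CDGLP}, the triangularization of
transition matrices \cite{DV}, equivalence after extension \cite{BGKR}, and the ``four
Russians'' tabulation \cite{ADKF}. We also use coordinates that already hold data as
workspace, in the spirit of Ben-Or and Cleve \cite{BC}. We have not tried to optimize
$C$, and we control the conditioning of the factors only when $A$ is orthogonal.

\section{Preliminaries}

This section fixes notation and records, in the form needed later, some standard facts
about HSS matrices and their elimination.

\subsection{Notation}
All matrices are real and $N=2^P$. Repeated bisection of $\{1,\dots,N\}$ gives a binary
tree with the root on level $0$ and single indices on level $P$. We identify a node
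with its index set. The left and right children of $\tau$ are denoted by $\sigma_1$ and
$\sigma_2$, the sibling of $\sigma$ by $\sigma'$, and the complement of an index set $J$
by $J\cm$. Submatrices are written $A(J_1,J_2)$, and $\one$ is a vector of ones.

A matrix \emph{acts on} $J$ if it agrees with the identity outside the block $(J,J)$.
Matrices that act on disjoint sets commute. In a product, the rightmost factor is said
to be applied first. We count the identity among the Householder reflections.

\subsection{HSS rank}
\label{sec:HSS}

\begin{definition}
The \emph{HSS rank} $\rho(A)$ is the largest rank of the blocks $A(\sigma,\sigma\cm)$
and $A(\sigma\cm,\sigma)$, over all nodes $\sigma$ other than the root. A matrix is
\emph{elementary} if $\rho(A)\leq1$.
\end{definition}

We have
\begin{equation}
\label{eq:subadd}
\rho(A+B),\ \rho(AB)\leq\rho(A)+\rho(B),\qquad \rho(A\tr)=\rho(A),\qquad\rho(A^{-1})=\rho(A).
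\end{equation}
The bound for products follows from $2\times2$ block multiplication. The last identity
is the nullity theorem \cite{FM}, which states that $A(J,J\cm)$ and $A^{-1}(J,J\cm)$ have
equal rank when $A$ is invertible.

If $\sigma\subset\tau$, then the columns of $A(\tau,\tau\cm)$ restrict to columns of
$A(\sigma,\sigma\cm)$. This gives the usual representation \cite[Section 2.4]{M08}. If
$\rho(A)\leq k$, there are matrices $U_\sigma,V_\sigma$ with $k$ columns, possibly
dependent, and $k\times k$ matrices $\hat U_\sigma,\hat V_\sigma,B_{\sigma\sigma'}$ such that
\begin{equation}
\label{eq:rep}
A(\sigma,\sigma')=U_\sigma B_{\sigma\sigma'}V_{\sigma'}\tr,\qquad
U_\tau(\sigma,:)=U_\sigma\hat U_\sigma,\qquad V_\tau(\sigma,:)=V_\sigma\hat V_\sigma .
\end{equation}
Here $\tau$ is the parent of $\sigma$, and the last two conditions are omitted if $\tau$
is the root. The vector $b=Ax$ is then determined by
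\begin{equation}
\label{eq:matvec}
\begin{aligned}
\tilde x_c&=V_c\tr x(c), &
\tilde x_\tau&=\hat V_{\sigma_1}\tr\tilde x_{\sigma_1}+\hat V_{\sigma_2}\tr\tilde x_{\sigma_2},\\
\tilde b_\sigma&=B_{\sigma\sigma'}\tilde x_{\sigma'}+\hat U_\sigma\tilde b_\tau,\qquad &
b(c)&=A(c,c)\,x(c)+U_c\tilde b_c,
\end{aligned}
\end{equation}
where $c$ runs over the leaves and $\tilde b_{\rm root}=0$. These formulas hold equally
for trees with larger leaves.

\begin{remark}
In practice the bisection stops at leaves of some size $n=O(k)$. Continuing it to single
indices raises the HSS rank to at most $\max(k,n/2)$, and an elementary matrix remains
elementary for the coarser tree. Thus (\ref{eq:main1}) covers that setting too.
\end{remark}

\begin{lemma}
\label{lem:block}
An invertible matrix that is block diagonal with respect to the nodes of size $n$ is a
product of $n$ invertible elementary matrices. If it is orthogonal, they can be taken
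orthogonal.
\end{lemma}

\begin{proof}
A block diagonal matrix of this kind whose blocks have the form $I+uv\tr$ is elementary.
It therefore suffices to write one block $M$ as a product of $n$ such matrices. In the
orthogonal case we use Householder reflections. In general, suppose that $M$ fixes
$e_1,\dots,e_{j-1}$. Neither $e_j$ nor $Me_j$ lies in the span of these vectors, so some
$v$ orthogonal to them has $v\tr Me_j=1$ and $v\tr e_j\neq0$. Then
$G=I+(e_j-Me_j)v\tr$ has determinant $v\tr e_j$, the matrix $GM$ fixes $e_1,\dots,e_j$,
and $G^{-1}$ has the required form. Repeat this for $j=1,\dots,n$.
\end{proof}

\subsection{Clusters, chains, and colors}
We will designate the nodes of one size as \emph{clusters}, and let $\TT$ be the tree
truncated so that the clusters are its leaves. For $\tau\in\TT$, let $c(\tau)$ be the
rightmost cluster in $\tau$. The nodes with a common value of $c(\tau)$ form a
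\emph{chain}. The largest node in a chain is its \emph{head}. Thus the heads are the left
children and the root.

The \emph{color} of a node is the parity of the number of left children among the node
and its ancestors. Color is constant on each chain, and siblings have opposite colors.

\subsection{Elimination by sweeps}
Let the clusters have size $w<N$. A \emph{gate} at a non-leaf node $\tau\in\TT$ is an
invertible matrix acting on $c(\sigma_1)\cup c(\sigma_2)$. A \emph{sweep} is a product
of one gate for each such node, in which descendants are applied before their ancestors.
Gates at disjoint nodes commute, so all such orders give the same matrix. A sweep is
\emph{thin} if, for some $a$, all its gates act only on the $a$'th indices of the clusters.

\begin{lemma}
\label{lem:sweep}
A sweep has HSS rank at most $w$, and a thin sweep is elementary.
\end{lemma}

\begin{proof}
For $\nu\in\TT$, write the sweep as $Z_{\rm out}Z_{\rm in}$, where $Z_{\rm in}$ consists of
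the gates at $\nu$ and its descendants. Then $Z_{\rm in}$ acts on $\nu$, and $Z_{\rm out}$
acts on $\nu\cm\cup c(\nu)$. The latter set contains $w$ indices of $\nu$, of which a thin
sweep uses only one. This bounds the ranks of both blocks at $\nu$. For nodes inside a
cluster the bounds are immediate.
\end{proof}

The next two lemmas are a two-sided variant of ULV elimination \cite{CGP}.

\begin{lemma}
\label{lem:decouple}
Let $J_0\subset J$ with $|J_0|=w$ and $|J|=2w$, and let $A(J,J\cm)$ and $A(J\cm,J)$ have
rank at most $k\leq w/2$. There are invertible matrices $X,Y$ acting on $J$ such that the
rows and columns of $XAY$ indexed by $J_0$ vanish off the diagonal, and have diagonal
entries $0$ or $1$. If $A$ is orthogonal, then $k\leq w$ suffices, and $X,Y$ can be taken
orthogonal.
\end{lemma}

\begin{proof}
Let $D=A(J,J)$, $\mathcal X=\ker A(J,J\cm)\tr$, and $\mathcal Y=\ker A(J\cm,J)$. Both spaces
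have codimension at most $k$. Let $r$ be the smaller of $w$ and the rank of the form
$x\tr Dy$ on $\mathcal X\times\mathcal Y$. Choose $X_1,Y_1$ with $r$ columns, taken from
$\mathcal X,\mathcal Y$, so that $X_1\tr DY_1=I$.

Suppose that $r<w$. The vectors $y\in\mathcal Y$ with $Dy\in\mathcal X^\perp$ form a space
of dimension at least $2w-k-r$. Since $\dim\mathcal X^\perp\leq k$, we get
$\dim(\mathcal Y\cap\ker D)\geq2w-2k-r\geq w-r$. Let $Y_0$ consist of $w-r$ independent vectors
in $\mathcal Y\cap\ker D$, and choose $X_0$ in $\mathcal X\cap\ker D\tr$ in the same way. If
$r=w$, let $X_0$ and $Y_0$ be empty.

Extend to bases $[Y_0,Y_2]$ of $\ker(X_1\tr D)$ and $[X_0,X_2]$ of $\ker(Y_1\tr D\tr)$. The
matrices $[X_1,X_0,X_2]$ and $[Y_1,Y_0,Y_2]$ are invertible, and
$$
[X_1,X_0,X_2]\tr\,D\,[Y_1,Y_0,Y_2]=\mathrm{diag}(I,\,0,\,X_2\tr DY_2).
$$
Their first $w$ columns lie in $\mathcal X$ and $\mathcal Y$, respectively. Placing these
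columns in the positions $J_0$ gives $X\tr$ and $Y$.

If $A$ is orthogonal, let $Y_1$ consist of $w$ orthonormal vectors in $\mathcal Y$. Then
$X_1=DY_1$ has orthonormal columns too. Complete both to orthogonal matrices. The block
$(J_0,J_0)$ of the orthogonal matrix $XAY$ is then $I$, which proves the claim.
\end{proof}

\begin{lemma}
\label{lem:ULV}
If $\rho(A)\leq w/2$, there are sweeps $X$ and $Y\tr$ such that $XAY$ is diagonal. If $A$ is
orthogonal and $\rho(A)\leq w$, there are such sweeps with orthogonal gates and $XAY=I$.
\end{lemma}

\begin{proof}
Visit the non-leaf nodes of $\TT$ from finer to coarser. At $\tau$, apply Lemma
\ref{lem:decouple} with $J=c(\sigma_1)\cup c(\sigma_2)$ and $J_0=c(\sigma_1)$. Its hypothesis
holds for two reasons: the indices in $\tau\setminus J$ have already been decoupled, and each
earlier gate acts on $\tau$ or on $\tau\cm$, so that the ranks at $\tau$ are unchanged. At
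the root, reduce the remaining $2w\times2w$ block to diagonal form, or to $I$ in the
orthogonal case.
\end{proof}

\section{Factorization into elementary matrices}

Each level of a sweep is a product of $O(w)$ elementary matrices, which leads to the bound
$O(k\log N)$ mentioned earlier. In this section we remove the logarithm by using factors
that work on all levels at once.

\begin{thm}
\label{thm:prod}
There is an absolute constant $C$ such that every matrix $A$ with $\rho(A)\leq k$, where
$k\geq1$, is a product of at most $Ck$ elementary matrices. If $A$ is orthogonal, it is a
product of at most $46k$ orthogonal elementary matrices.
\end{thm}

By (\ref{eq:subadd}), at least $\rho(A)$ factors are always needed, so the theorem gives
(\ref{eq:main1}). Section \ref{sec:orth} treats orthogonal matrices. Section
\ref{sec:sparse} factors a class of sparse matrices, and Section \ref{sec:general} reduces
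the general case to that class.

\subsection{Orthogonal matrices}
\label{sec:orth}
Let the clusters have size $w$, and let $e_{c,a}$ be the coordinate vector of position $a$
in the cluster $c$. We first arrange a sweep so that one coordinate at a time travels up the
tree. Call a sweep an \emph{$a$-step} if its gate at each node $\tau$ has the form
$R_\tau Q_{c(\sigma_1)}$, where $Q_{c(\sigma_1)}$ is a reflection acting on positions
$1,\dots,a$ of $c(\sigma_1)$, and $R_\tau$ is a rotation in the plane of $e_{c(\sigma_1),a}$
and $e_{c(\sigma_2),a}$.

\begin{lemma}
\label{lem:steps}
A sweep with orthogonal gates can be written as $\Delta_2S_w\cdots S_1\Delta_1$, where $S_a$
is an $a$-step, and $\Delta_1,\Delta_2$ are orthogonal and block diagonal with respect to the
clusters.
\end{lemma}

\begin{proof}
Regard the gate $G_\tau$ as a $2w\times2w$ matrix, and let $[T_1,T_2]$ be its last $w$ rows.
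Choose orthogonal $w\times w$ matrices $O_\tau$ from the root downwards, with
$O_{\rm root}=I$, so that $O_\tau T_1O_{\sigma_1}\tr$ and $O_\tau T_2O_{\sigma_2}\tr$ are lower
triangular. This takes one LQ factorization per child. Replace $G_\tau$ by
$\mathrm{diag}(I,O_\tau)\,G_\tau\,\mathrm{diag}(O_{\sigma_1}\tr,O_{\sigma_2}\tr)$. The old sweep
is the new sweep times $\Delta_1=\mathrm{diag}(O_c)$.

Fix $\tau$ and set $y_a=G_\tau\tr e_{c(\sigma_2),a}$. These vectors are orthonormal, and $y_a$
is supported in positions $1,\dots,a$ of the two clusters. We construct gates $W_{\tau,a}$, of
the form required in an $a$-step, such that $W_{\tau,a}\cdots W_{\tau,1}$ maps $y_b$ to
$e_{c(\sigma_2),b}$ for all $b\leq a$. Given the first $a-1$ of them, the unit vector
$W_{\tau,a-1}\cdots W_{\tau,1}y_a$ is still supported in positions $1,\dots,a$, and is
orthogonal to $e_{c(\sigma_2),b}$ for $b<a$. A reflection moves its part in $c(\sigma_1)$ to
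position $a$, and a rotation then takes it to $e_{c(\sigma_2),a}$. This defines $W_{\tau,a}$.

The orthogonal matrix $G_\tau(W_{\tau,w}\cdots W_{\tau,1})\tr$ fixes every $e_{c(\sigma_2),a}$,
so it acts on $c(\sigma_1)$. No later gate touches that cluster, and we collect all these
matrices in $\Delta_2$.

It remains to sort the $W_{\tau,a}$ by $a$. Apart from gates at disjoint nodes, this only
requires interchanging $W_{\tau,a}$ with $W_{\nu,b}$ when $\nu\subsetneq\tau$ and $b>a$. Within
$c(\sigma_1)\cup c(\sigma_2)$, the gate $W_{\nu,b}$ can touch only position $b$, so the two
commute.
\end{proof}

An $a$-step need not be elementary. Each cluster is first used by the rotations on its own
chain and then reflected, after which a second combination of its coordinates leaves it. The
next lemma moves all the reflections to the start, and then corrects the result chain by chain.

\begin{lemma}
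\label{lem:ten}
An $a$-step $S$ is a product of ten orthogonal elementary matrices.
\end{lemma}

\begin{proof}
For a cluster $c$, let $\tau_1\subset\dots\subset\tau_d$ be the non-leaf nodes on its chain,
and let $c_j$ be the rightmost cluster in the left child of $\tau_j$. We call $c_1,\dots,c_d$
the side clusters of $c$. They lie to the left of $c$ and have the opposite color. Each cluster
is a side cluster of at most one cluster. Put
$$
\Gamma_c=Q_cR_{\tau_d}\cdots R_{\tau_1},
$$
with $Q_c=I$ for the last cluster. List the gates of $S$ in postorder, and move each $Q_c$
earlier past the operations that do not touch $c$. This shows that $S$ is the product of the
$\Gamma_c$, applied from the leftmost cluster to the rightmost.

The unit vector $\Gamma_c\tr e_{c,a}$ is supported on $c$ and on position $a$ of the side
clusters. It can therefore be mapped to $e_{c,a}$ by a matrix
$$
\tilde\Gamma_c=\tilde R_{\tau_d}\cdots\tilde R_{\tau_1}\tilde Q_c,
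$$
where $\tilde Q_c$ is a reflection acting on $c$, and $\tilde R_\tau$ is a rotation in the same
plane as $R_\tau$. The orthogonal matrix $E_c=\Gamma_c\tilde\Gamma_c\tr$ fixes $e_{c,a}$. Hence
it acts on the positions other than $a$ of $c$, together with position $a$ of the side clusters
of $c$. It follows that the $E_c$ commute with each other, and that $E_c$ commutes with
$\tilde\Gamma_{\bar c}$ whenever $\bar c$ lies to the right of $c$. Consequently
$$
S=\Bigl(\prod_{c\text{ of color }0}E_c\Bigr)\Bigl(\prod_{c\text{ of color }1}E_c\Bigr)
\Bigl(\prod_c\tilde\Gamma_c\Bigr).
$$

In the last product, nothing applied before $\tilde Q_c$ touches $c$. That product is thus a
thin sweep times a block diagonal matrix of reflections, and both are elementary. For clusters
of a single color, the sets consisting of $c$ and position $a$ of its side clusters are disjoint.
We may therefore collect, across these clusters, each of the four factors in
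$$
E_c=Q_c\cdot(R_{\tau_d}\cdots R_{\tau_1})\cdot\tilde Q_c\tr\cdot
(\tilde R_{\tau_d}\cdots\tilde R_{\tau_1})\tr .
$$
We obtain two block diagonal matrices of reflections, a thin sweep, and a transposed thin sweep.
The total number of factors is $4+4+2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prod} for orthogonal $A$]
Let $w$ be the power of two with $k\leq w<2k$. If $N\leq w$, use Lemma \ref{lem:block}.
Otherwise $A=X\tr Y\tr$ by Lemma \ref{lem:ULV}. Lemma \ref{lem:steps} expresses this through
$2w$ steps or transposed steps and three block diagonal matrices, since the two middle ones
merge. By Lemmas \ref{lem:ten} and \ref{lem:block}, we need at most $20w+3w<46k$ factors.
\end{proof}

\subsection{Matrices that are sparse on the tree}
\label{sec:sparse}
Now let the clusters have size $2w$, with $N\geq4w$. We assign to each $\sigma\in\TT$ a set
$J_\sigma$ of $w$ indices, called its \emph{register}. For siblings $\sigma_1,\sigma_2$, the
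registers are the two halves of the cluster $c(\sigma_1)$. The register of the root is one half
of the last cluster, whose other half is unused. The registers are disjoint, and the register
of a head $\eta$ lies in $c(\eta)$.

We write $M_{\tau\sigma}=M(J_\tau,J_\sigma)$. All the matrices to be factored in this subsection
act on the union of the registers. A matrix $I-L$ is \emph{bidiagonal} if $L_{\tau\sigma}=0$
unless $\tau$ is the parent of $\sigma$.

\begin{lemma}
\label{lem:five}
Let $I-L$ be bidiagonal. Suppose that there are vectors $p_\tau,q_\sigma$ such that
$L_{\tau\sigma}=p_\tau q_\sigma\tr$ whenever $\tau$ is the parent of $\sigma$. Then $I-L$ is a
product of five invertible elementary matrices.
\end{lemma}

\begin{proof}
Write $L=L_{\rm left}+R$, where $R$ contains the block columns of the right children, and put
$K=(I-R)^{-1}L_{\rm left}$. The block $K_{\tau\sigma}$ vanishes unless $\sigma$ is a left child
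whose parent $\omega$ is contained in $\tau$ and lies on the chain of $\tau$. In that case
\begin{equation}
\label{eq:K}
K_{\tau\sigma}=p_\tau\Bigl(\prod_{\omega\subseteq\mu\subsetneq\tau}q_\mu\tr p_\mu\Bigr)q_\sigma\tr .
\end{equation}
Split $R=R_0+R_1$ according to the color of the block row. Split $K=K_{\rm h}+K_0+K_1$, where
$K_{\rm h}$ contains the block rows of the heads, and $K_j$ those of the right children of color
$j$. Since $R$ links only nodes on a common chain, $R_0R_1=0$. Since the nonzero block columns of
$K$ belong to left children, $K_{\rm h}K_j=0$ and $K_0K_1=0$. Thus
$$
I-L=(I-R)(I-K)=(I-R_0)(I-R_1)(I-K_{\rm h})(I-K_0)(I-K_1).
$$
The factors are invertible because $I-L$ is. We show that each of $R_j,K_{\rm h},K_j$ is
elementary.

In each of these matrices, block row $\tau$ has its columns in the span of $p_\tau$, and block
column $\sigma$ has its rows in the span of $q_\sigma\tr$. So every block row and block column has
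rank at most one. This settles the nodes of size at most $w$.

Now let $\nu\in\TT$, and let $\eta$ be the head of its chain. The registers that lie in $\nu$ are
those of the strict descendants of $\nu$, that of $\eta$, and that of $\eta'$ (unless $\eta$ is the
root). In every nonzero block $(\tau,\sigma)$ we have $\sigma\subsetneq\tau$. So a nonzero block
with $J_\tau\subset\nu$ and $J_\sigma\subset\nu\cm$ has $\tau=\eta$ or $\tau=\eta'$. These two nodes
differ in color, and only one is a head. Each of the five matrices therefore uses at most one of
the two block rows, and its $(\nu,\nu\cm)$ block has rank at most one.

Finally, consider the nonzero blocks with $J_\tau\subset\nu\cm$ and $J_\sigma\subset\nu$.
\begin{enumerate}
\item In $K_{\rm h}$, if $\sigma\subsetneq\nu$ has parent $\omega$, then
$J_\tau\subset c(\omega)\subseteq\nu$. So only the block column $\eta$ occurs.
\item In $R_j$, the node $\sigma$ is either the right child of $\nu$ or $\eta'$. These have opposite
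colors, so only one block column occurs.
\item In $K_j$, one possibility is $\sigma=\eta$, and then $j$ is the color of $\eta'$. The other is
$\sigma\subsetneq\nu\subseteq\tau$, and then $\tau$ is on the chain of $\nu$ and $j$ is the color of
$\eta$. In the first case there is one block column. In the second, splitting the product in
(\ref{eq:K}) at $\nu$ writes each block as a column depending only on $\tau$ times a row depending
only on $\sigma$.
\end{enumerate}
In every case the $(\nu\cm,\nu)$ block has rank at most one.
\end{proof}

We call $M$ \emph{tree-sparse} if $M_{\tau\sigma}=0$ unless the two nodes are equal or adjacent in
$\TT$. It is \emph{regular} if, for each $\tau\in\TT$, its principal submatrix on the registers of
$\tau$ and all descendants of $\tau$ is invertible.

\begin{lemma}
\label{lem:treesparse}
A regular tree-sparse matrix $M$ is a product of $12w$ invertible elementary matrices.
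\end{lemma}

\begin{proof}
Block Gaussian elimination from the leaves upwards causes no fill-in, and regularity makes the
pivots invertible. It gives $M=(I-L)\,\Delta\,(I-\bar L)\tr$, where $I-L$ and $I-\bar L$ are
bidiagonal and $\Delta$ is block diagonal. Lemma \ref{lem:block} splits $\Delta$ into $2w$ factors,
so it suffices to split $I-L$ into $5w$.

As in Lemma \ref{lem:steps}, choose orthogonal matrices from the root downwards so that each
$O_\tau L_{\tau\sigma}O_\sigma\tr$ is lower triangular. Let $p_{\tau,a}$ be column $a$ of $O_\tau\tr$,
and let $L^{(a)}$ have the blocks $p_{\tau,a}\,p_{\tau,a}\tr L_{\tau\sigma}$. Then $L=\sum_aL^{(a)}$.
For $a<b$ we have $p_{\tau,a}\tr L_{\tau\sigma}p_{\sigma,b}=0$, and hence $L^{(a)}L^{(b)}=0$. Therefore
$I-L=(I-L^{(1)})\cdots(I-L^{(w)})$, and Lemma \ref{lem:five} applies to each factor.
\end{proof}

\subsection{General matrices}
\label{sec:general}
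The equations (\ref{eq:matvec}) form a tree-sparse system, but they involve auxiliary variables,
and our factors must remain of size $N\times N$. One level of elimination makes room for these
variables.

\begin{lemma}
\label{lem:inv}
Let $A$ be invertible with $\rho(A)\leq k$, and let $w\geq4k$ be a power of two. Then $A$ is a
product of at most $112w$ elementary matrices.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:block} we may assume that $N\geq4w$. We use the clusters and registers of
Section \ref{sec:sparse}. For all but finitely many $\lambda$, the matrices $A-\lambda I$ and
$I-\lambda A^{-1}$ have invertible diagonal blocks at every node of $\TT$. Both have HSS rank at
most $k$, and
$$
A=(A-\lambda I)(I-\lambda A^{-1})^{-1}.
$$
Inverses of elementary matrices are elementary. So it suffices to find $56w$ factors under the
assumption that $A(\tau,\tau)$ is invertible for every $\tau\in\TT$.

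Apply Lemma \ref{lem:decouple} to each cluster. As $A$ is invertible, the decoupled diagonal
entries equal $1$. Then permute the indices within each pair of sibling clusters, so that the $w$
remaining indices of each cluster $c$ move to $J_c$. We obtain
$$
XAY=\mathrm{diag}(A_0,I),
$$
where $X$ and $Y$ are invertible and block diagonal with respect to the nodes of size $4w$, and
$A_0$ is indexed by the registers of the leaves of $\TT$. Regard $A_0$ as an HSS matrix on the tree
$\TT$, with leaf index sets $J_c$. Its off-diagonal ranks are at most $k$, and its diagonal block at
each node is invertible.

Write down (\ref{eq:matvec}) for $A_0$. Assign the $4k$ variables
$\tilde x_{\sigma_1},\tilde x_{\sigma_2},\tilde b_{\sigma_1},\tilde b_{\sigma_2}$ to the register of
the parent $\tau$, and fill its other positions with variables that are set to zero. If $z$ collects
all these variables, the equations read
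$$
z=Tz+Fx,\qquad b=Dx+Gz.
$$
The matrix $T$ is strictly triangular when the variables are listed in their order of evaluation.
With $E=I-T$ we have $A_0=D+GE^{-1}F$, and so
\begin{equation}
\label{eq:four}
\mtwo{A_0}{0}{0}{I}=\mtwo{I}{G}{0}{E}^{-1}\mtwo{D}{G}{-F}{E}\mtwo{I}{0}{0}{E}^{-1}\mtwo{I}{0}{F}{E}.
\end{equation}
Indeed, the last three factors multiply to $\left[\begin{smallmatrix}A_0&G\\0&E\end{smallmatrix}\right]$.

Each equation in (\ref{eq:matvec}) relates a variable only to variables in the same or an adjacent
register. The four matrices on the right of (\ref{eq:four}), taken before inversion, are therefore
tree-sparse. The first, third, and fourth are unit triangular after a reordering, and hence regular.
For the second, restriction to the subtree of $\tau$ amounts to running (\ref{eq:matvec}) on that
subtree with $\tilde b_\tau=0$. The Schur complement of the restricted $E$ is then the diagonal block
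of $A_0$ at $\tau$, so this matrix is regular too.

By Lemma \ref{lem:treesparse}, the right-hand side of (\ref{eq:four}) is a product of $48w$ elementary
matrices. By Lemma \ref{lem:block}, $X^{-1}$ and $Y^{-1}$ contribute $8w$ more.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prod} for general $A$]
Let $w_0$ be the power of two with $2k\leq w_0<4k$. By Lemmas \ref{lem:ULV} and \ref{lem:sweep}, we have
$A=X^{-1}\Delta Y^{-1}$ with $\Delta$ diagonal and $\rho(X),\rho(Y)\leq w_0$. (If $N\leq w_0$, ordinary
Gaussian elimination gives this.) Apply Lemma \ref{lem:inv} with $w=4w_0$ to $X^{-1}$ and $Y^{-1}$, and
absorb $\Delta$ into a neighboring factor. The number of factors is at most $896\,w_0<3584\,k$.
\end{proof}

\begin{remark}
An elementary matrix is stored and applied at cost $O(N)$. The product form thus has the same $O(Nk)$
storage and application cost as (\ref{eq:rep}). For orthogonal $A$, every partial product is an isometry.
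\end{remark}

\section{Decomposition into sums of elementary matrices}

We now return to diagonal representations. Let $d(A)$ be the smallest $m\geq1$ for which (\ref{eq:rep})
holds with $m$ columns and with all $\hat U_\sigma$ and $\hat V_\sigma$ diagonal. Requiring the
$B_{\sigma\sigma'}$ to be diagonal as well amounts to writing $A$ as a sum of $m$ elementary matrices.
In particular, $d(A)\leq s(A)$.

For a node $\sigma$ on levels $1,\dots,P-1$, let $h_\sigma\in\mathbb R^\sigma$ be the Haar vector, equal
to $1$ on the left child and $-1$ on the right child. For a leaf, let $h_\sigma=0$. Define $H$ to have zero
diagonal and
$$
H(\sigma,\sigma')=h_\sigma\one\tr .
$$
The columns of $H(\sigma,\sigma\cm)$ lie in the span of $\one$ and $h_\sigma$, and the rows of
$H(\sigma\cm,\sigma)$ are constant. Hence $\rho(H)\leq2$.

\begin{thm}
\label{thm:sum}
Let $P\geq2$, and set $m_P=\min_{t\in\{1,2,\dots\}}\bigl(2^t+\lceil(P-1)/t\rceil-1\bigr)$. Then
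$$
\frac{P-1}{1+\log_2P}\leq d(H)\leq s(H)\leq m_P .
$$
Moreover, $d(A)\leq k\,m_P$ whenever $\rho(A)\leq k$ and $k\geq1$.
\end{thm}

The choice $t=\lfloor\log_2P-2\log_2\log_2P\rfloor$ gives $m_P\leq(1+o(1))P/\log_2P$. This yields
(\ref{eq:main2}), and shows that the largest value of $d(A)$ is of order $\log N/\log\log N$ for each
fixed $k\geq2$.

\begin{definition}
A \emph{thread} is a family of vectors $g_\sigma\in\mathbb R^\sigma$, one for each node other than the
root, such that $g_\tau|_\sigma$ is a multiple of $g_\sigma$ whenever $\sigma\subset\tau$.
\end{definition}

The transfer matrices in (\ref{eq:rep}) can be taken diagonal exactly when each column of the $U_\sigma$,
and each column of the $V_\sigma$, forms a thread. For any thread $g$ and any scalars $\alpha_\sigma$, a
matrix with the sibling blocks $\alpha_\sigma g_\sigma\one\tr$ is elementary. Note that a thread can start
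afresh at a node $\sigma$ on which its previous vector vanishes. Both bounds in Theorem \ref{thm:sum}
depend on this freedom.

\subsection{The lower bound}
\label{sec:lower}
Let $m=d(H)$. Then there are threads $g^1,\dots,g^m$ and scalars $\alpha^r_\sigma$ with
\begin{equation}
\label{eq:span}
h_\sigma=\sum_{r=1}^m\alpha^r_\sigma\,g^r_\sigma
\end{equation}
on the levels $1,\dots,P-1$. For an index $i$, let $\beta_r(i)$ be the first of these levels on which
thread $r$ is nonzero at $i$, and let $u_r(i)$ be its value there. If there is no such level, put
$\beta_r(i)=P$ and $u_r(i)=0$.

Suppose that $i\in\sigma$ and that $\sigma$ lies on level $q\leq P-1$. If $q<\beta_r(i)$, then
$g^r_\sigma(i)=0$. Otherwise, let $\tau\supseteq\sigma$ be the node on level $\beta_r(i)$. Then
$g^r_\tau|_\sigma=\theta g^r_\sigma$ with $\theta\neq0$, so $g^r_\sigma(i)=u_r(i)/\theta$. The number
$\theta$ depends only on $r$, $\sigma$, and $\beta_r(i)$.

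Fix one of the $P^m$ possible values of $(\beta_1(i),\dots,\beta_m(i))$, and let $\Omega$ be the set of
indices that have it. By (\ref{eq:span}), for each $\sigma$ there is a linear functional $\ell_\sigma$ on
$\mathbb R^m$ such that
$$
h_\sigma(i)=\ell_\sigma(u(i))\qquad\text{for all }i\in\Omega\cap\sigma .
$$
When $\Omega\cap\sigma$ is not empty, let $n_\sigma$ be the dimension of the affine hull of
$\{u(i):i\in\Omega\cap\sigma\}$. If both children of $\sigma$ meet $\Omega$, then $\ell_\sigma$ is not
constant on this hull, but it is constant on the hull for each child. Both children then have dimension at
most $n_\sigma-1$. Induction from the leaves gives $|\Omega\cap\sigma|\leq2^{n_\sigma}\leq2^m$.

Summing over the two nodes on level $1$ and over all the sets $\Omega$, we find that
$2^P\leq2\,(2P)^m$. This is the lower bound in Theorem \ref{thm:sum}.

\begin{remark}
Symmetry does not help. The matrix $H+H\tr+\lambda I$ has HSS rank at most two, and is positive definite
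for large $\lambda$. Each column of its block $(\sigma,\sigma')$ equals $h_\sigma$ plus a constant, so the
same argument gives the same bound.
\end{remark}

\subsection{The upper bounds}
Fix $t$, let $n=\lceil(P-1)/t\rceil$, and put $p_j=\min(1+jt,P)$ for $j=0,\dots,n$. Call the nodes on the
levels $p_1,\dots,p_n$ \emph{marked}. For a marked node $\mu$ on level $p_j$, let $\mu^+$ be its ancestor on
level $p_{j-1}$. Label the marked nodes so that two of them receive different labels if they have the same
$\mu^+$, or if one contains the other. Working downwards, we need only $2^t+n-1$ labels, since at most $2^t$
nodes share a given $\mu^+$, and these have the same set of at most $n-1$ marked strict ancestors.

Say that $\mu$ is \emph{live} at $\nu$ if $\nu\subseteq\mu^+$ and $\nu\cap\mu\neq\emptyset$. Two distinct
marked nodes $\mu_1,\mu_2$ that are live at $\nu$ have different labels. Indeed, if they lie on the same level,
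then $\mu_1^+=\mu_2^+$. If $\mu_1$ lies on a coarser level, then it meets $\mu_2^+$ and is at least as large,
so $\mu_2\subset\mu_2^+\subseteq\mu_1$.

Suppose that we are given a vector $f_\mu$ supported on $\mu$ for each marked node. For each label, define
$g_\nu=f_\mu|_\nu$ if a node $\mu$ with that label is live at $\nu$, and $g_\nu=0$ otherwise. This is a thread,
because a node that is live at $\nu$ is either live at a given descendant of $\nu$ or disjoint from it. If the
level of $\nu$ lies in $[p_{j-1},p_j)$, then $\nu$ is partitioned by marked nodes on level $p_j$, all of which
are live at $\nu$. A leaf is marked and live at itself.

For $H$, take $f_\mu$ to be the indicator vector of $\mu$. The vector $h_\nu$ is constant on each part of the
partition just described, so (\ref{eq:span}) holds with our $2^t+n-1$ threads. The elementary matrices with
sibling blocks $\alpha^r_\sigma g^r_\sigma\one\tr$, where $\alpha^r_\sigma=0$ at the leaves, then add up to $H$.
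Hence $s(H)\leq m_P$.

For general $A$, carry out the construction $k$ times, with $f_\mu$ running through $k$ vectors that span the
column space of $A(\mu,\mu\cm)$. The column space of $A(\nu,\nu\cm)$ lies in the direct sum of these spaces over
the partition of $\nu$. It therefore lies in the span of the $k(2^t+n-1)$ threads at $\nu$. Doing the same for
$A\tr$ gives $d(A)\leq k\,m_P$, and completes the proof of Theorem \ref{thm:sum}.

\begin{remark}
Splitting the sibling blocks on each level into terms of rank one shows that $s(A)\leq kP$. For fixed $k\geq2$,
the largest value of $s(A)$ thus lies between the orders $\log N/\log\log N$ and $\log N$. We do not know where
in this range it falls.
\end{remark}

\subsection{Approximate decompositions}
One might hope to escape Theorem \ref{thm:sum} by allowing a small error. This does shorten the sum, but the
summands then become very large. Let $\|\cdot\|_{\max}$ denote the largest modulus of an entry, so that
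$\|H\|_{\max}=1$.

\begin{thm}
\label{thm:approx}
Let $P\geq2$. The matrix $H$ is a limit of sums of two elementary matrices. For $m\geq2$, let $\kappa_m$ be the
infimum of $\max_r\|A_r\|_{\max}$ over all elementary $A_1,\dots,A_m$ with $\|H-\sum_rA_r\|_{\max}\leq1/2$. Then
$$
\frac{(N/2)^{1/(2m)}}{7\,m\sqrt P}\leq\kappa_m\leq3^{\lceil(P-1)/(m-1)\rceil}.
$$
\end{thm}

\begin{proof}
Divide the levels $1,\dots,P-1$ into at most $m-1$ runs, each of at most $t=\lceil(P-1)/(m-1)\rceil$ consecutive
levels. Fix $0<\delta<1$. For each run, let $f=\sum_\sigma\delta^{\,{\rm level}(\sigma)}h_\sigma$, where the sum is
over the nodes on the levels of the run and each $h_\sigma$ is extended by zero. If $\sigma$ is such a node, on level
$q$, then
$$
\delta^{-q}f|_\sigma=\gamma_\sigma\one+h_\sigma+\varepsilon_\sigma,\qquad
\|\varepsilon_\sigma\|_{\max}\leq\frac{\delta}{1-\delta},
$$
for some scalar $\gamma_\sigma$. Use one elementary matrix per run, with the blocks $\delta^{-q}f|_\sigma\one\tr$ on
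the levels of that run and zeros elsewhere. Use one more with the blocks $-\gamma_\sigma\one\one\tr$. Their sum is
within $\delta/(1-\delta)$ of $H$, and their entries have modulus at most $\delta^{1-t}/(1-\delta)$. Taking $m=2$ and
$\delta\to0$ proves the first claim. Taking $\delta=1/3$ proves the upper bound on $\kappa_m$.

For the lower bound, take admissible $A_1,\dots,A_m$ with entries bounded by $\kappa$. Set $\delta=1/(4m\kappa)$, and
note that $\delta\leq1/2$ because $m\kappa\geq1/2$. Let $g^r_\sigma$ span the column space of $A_r(\sigma,\sigma\cm)$,
normalized so that $\|g^r_\sigma\|_{\max}=1$ unless it is zero. Each $g^r$ is a thread. One column of the block
$(\sigma,\sigma')$ gives
\begin{equation}
\label{eq:approx}
\Bigl\|h_\sigma-\sum_r\alpha^r_\sigma g^r_\sigma\Bigr\|_{\max}\leq\frac12,\qquad|\alpha^r_\sigma|\leq\kappa .
\end{equation}

We encode an index $i$ as follows. Record the node on level $1$ that contains it. For each $r$, record the first level
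$p\leq P-1$ on which thread $r$ has modulus at least $\delta$ at $i$, together with its value there rounded to the
nearest multiple of $\delta^2$; or record that there is no such level. There are at most $2\,(3P/\delta^2)^m$ codes.

The code determines $i$. Suppose that we have found the node $\sigma\ni i$ on level $q\leq P-1$. If no level $p\leq q$
is recorded for thread $r$, then $|g^r_\sigma(i)|<\delta$. Otherwise $g^r_\sigma(i)$ is a known multiple of a number
recorded with relative error at most $\delta$, and $|g^r_\sigma(i)|\leq1$. In both cases we know $g^r_\sigma(i)$ to within
$\delta$. By (\ref{eq:approx}), we then know $h_\sigma(i)=\pm1$ to within $1/2+m\kappa\delta=3/4$, which identifies the
child of $\sigma$ that contains $i$. It follows that $N\leq2\,(48Pm^2\kappa^2)^m$, and this gives the stated bound.
\end{proof}

\end{document}
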